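# The Price of Anticipation in Leader-Follower Flexible Formation: Sharp Exponents and a Logarithmic Flexibility Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract—* A flexible formation lets a follower unmanned aerial vehicle (UAV) occupy any point of a set behind its leader, so that it can save maneuvering effort without knowing what the leader will do. This paper determines how much can be saved. The leader maneuvers arbitrarily in three dimensions with bounded acceleration, and the follower must stay in a ball around a trailing station. The benchmark is a planner that knows the leader's entire future and can stay within radius $\rho$ at normalized mean-square acceleration $\varepsilon$. Suppose a point-mass follower has any fixed finite preview and is allowed the radius $\lambda\rho$, where $\lambda>1$ is not an integer. We prove that, as $\varepsilon\to0$, its least worst-case effort has the exact order $\varepsilon^{1/4},\varepsilon^{4/7},\varepsilon^{5/8},\varepsilon^{8/11},\dots$ for $\lfloor\lambda\rfloor=1,2,3,4,\dots$. Thus no fixed flexibility brings the follower within a constant factor of the planner. Flexibility of order $\log(1/\varepsilon)$ is necessary and sufficient for a constant factor. The lower bounds hold for every guidance law and any follower dynamics, and the upper bounds come from explicit laws. The same exponents govern the steering effort of a fixed-range formation on the hemisphere behind the leader, provided the leader's course changes are shallow and gentle.

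## I. Introduction

A follower that holds a rigid slot must reproduce every maneuver of its leader. A follower that may move within a set can let some maneuvers pass and spread others over time. In [2], followers were allowed to move in cones behind the leader, with lower control effort as a stated benefit. Ranjan, Sinha, and Cao [1] developed this idea for fixed-wing UAVs. Their integrated guidance and control (IGC) law holds the range and confines the bearing angles, leaving the follower on a hemisphere behind the leader. They argue that this flexibility lets the follower anticipate the leader and reduce its effort without information about the leader's maneuver, and they illustrate the behavior in simulation. How close can such a follower come to one that really knows the maneuver in advance?

Comparisons of this kind belong to competitive analysis, as does the device of giving the causal player extra resources [3]. In convex body chasing [4], a point must stay in a convex set that is revealed online, and it pays for the distance it travels. A finite competitive ratio was established in [5] and improved to one linear in the dimension in [6], [7]. Slightly enlarged sets were considered in [8]. The chaser in these works has no inertia, whereas an aircraft pays for acceleration.

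The authors in [9] allowed acceleration costs and obtained a constant ratio when the position error carries a strongly convex penalty. Their ratio diverges as the strong convexity vanishes. Competitive controllers for quadratic costs were derived in [10]. A flexible formation falls outside both settings, since position error is free inside the formation set and forbidden outside it. Causal and noncausal motion in a hard band were compared in [11], for a Brownian target and a cost on velocity. To our knowledge, the worst case for a hard formation set with a cost on acceleration has not been determined.

This work is motivated by that gap. Inertia changes the answer because a planner can drift to the edge of its set at almost no cost and then absorb a sudden sidestep of the leader without reacting. A causal follower does not know which edge to choose, and the leader can exploit this at many time scales in succession. The contributions are as follows:

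- For a ball-shaped formation set and arbitrary 3D maneuvers of bounded acceleration, we find the least worst-case effort up to constant factors, for every non-integer flexibility $\lambda>1$ and every fixed preview (Corollary 1). In contrast to chasing without inertia, no fixed enlargement of the set gives a finite competitive ratio.
- We determine the order of flexibility needed to come within a constant factor of the planner, as a function of the preview (Theorems 2 and 4). It is logarithmic.
- With logarithmic flexibility, one law without preview matches every plan in every $L^p$ norm of acceleration, $1<p\le\infty$, up to a constant factor and a small additive term (Theorem 3).
- We transfer the sharp exponents to the steering effort of the fixed-range, bounded-bearing formation of [1], for leaders with shallow and gentle course changes (Theorem 5).

The designs use three classical ideas: backlash elements [12], the potential argument for counting perceptron updates [13], and soft thresholding across scales [14]. The only outside results used in the proofs are standard inequalities and the Hardy–Littlewood maximal theorem.

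## II. Problem Formulation

This section describes the formation, the effort, and the information available to the follower, and then states the objective.

### A. Leader-Follower Relative Motion

The leader's position $\mathbf p_l$ satisfies $|\ddot{\mathbf p}_l|\le a$ and is otherwise arbitrary. The follower's nominal *station* $y(t)$ is the position that the leader occupied at time $t-t_d$. The follower's position is $x(t)$.

Initially both vehicles fly straight at constant speed, with the follower on station. We measure $x$ and $y$ from the point that continues this uniform flight, which leaves accelerations unchanged. The follower is *in formation with radius $R$* if $|x(t)-y(t)|\le R$ for all $t$.

*Remark* 1 If the leader's speed is at least $V_0$ and $R<V_0t_d-at_d^2/2$, then the line-of-sight (LOS) makes an acute angle with the leader's velocity. The follower is thus behind the leader in the sense of [1]. Moreover, Landau's inequality on the real line,

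$$\sup|\dot f|^2\le 2\sup|f|\,\sup|\ddot f|, \tag{1}$$

shows that a follower with $|\ddot x|\le Ba$ keeps its velocity within $\sqrt{2(B+1)aR}$ of the station's velocity.

### B. Maneuvering Effort and Information

Let $\mathcal W$ be the set of functions $f:\mathbb R\to\mathbb R^d$ that vanish for $t\le0$ and have a locally square-integrable second weak derivative. The physical case is $d=3$, but Section III holds for every $d\ge1$. The *effort* of $x\in\mathcal W$ is

$$J(x)=\limsup_{t\to\infty}\frac1t\int_0^t|\ddot x|^2 .$$

For flight at bounded speed, the mean square of the specific force is $g^2+J(x)$. Hence $J/g^2$ is the excess of the mean-square load factor over level flight.

Let $\rho$ be the planner's radius. We use $\rho$ as the unit of length and $\sqrt{\rho/a}$ as the unit of time, so that $\rho=a=1$. Let $h\ge0$ be the follower's *preview* of its station. Preview may come from the trailing delay or from communicated intent.

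*Definition* 1 A *maneuver* is a function $y\in\mathcal W$ with $|\ddot y|\le1$ that vanishes for $t\le h$. A *plan* for $y$ is any $z\in\mathcal W$ with $|z-y|\le1$. The *planned effort* $J^*(y)$ is the infimum of $J(z)$ over all plans.

*Definition* 2 A *law with flexibility $\lambda$ and preview $h$* assigns to every maneuver $y$ a trajectory $x\in\mathcal W$ such that $|x-y|\le\lambda$, and such that $x$ on $(-\infty,t]$ depends only on $y$ on $(-\infty,t+h]$.

*Remark* 2 No continuity, linearity, or bound on memory is imposed. Any deterministic controller that keeps an aircraft in formation defines such a law, so the lower bounds apply to 6-DOF models as well. The upper bounds treat the follower as a point mass with commanded acceleration. They need only $y$, which can be recovered from exact relative position measurements and the follower's own acceleration.

### C. Statement of the Control Objective

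*Definition* 3 For $0<\varepsilon\le1$, the *price of anticipation* is

$$\Pi(\lambda,h,\varepsilon)=\frac1\varepsilon\,\inf_{\text{laws}}\ \sup\{J(x):J^*(y)\le\varepsilon\}.$$

A law must keep formation for all maneuvers, and it is judged on those that a planner can follow with effort at most $\varepsilon$. The objective is to determine the order of $\Pi$ and to design laws that attain it. The answer involves

$$L_n=\begin{cases}2n+2,& n\text{ odd},\\ 2n+3,& n\text{ even},\end{cases}\qquad H=\max\{1,h/2\},\qquad \Lambda=\frac1{\varepsilon H^4}. \tag{2}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

Both designs use a causal filter that reproduces uniform motion. Fix $\eta\in(0,1]$ and a smooth probability density $\phi$ with compact support in $(0,1)$. With $\mu=\eta/(2+\eta)$, set

$$k(s)=\frac{\mu^{-1}\phi(s/\mu)-\mu\phi(s)}{1-\mu}.$$

Then $\int k=1$, $\int sk(s)\,ds=0$, and $\int|k|\le1+\eta\le 2$. Define

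$$S_\tau f(t)=\int_0^1k(s)f(t-\tau s)\,ds,\qquad A_\tau z(t)=\frac1\tau\int_{t-\tau}^t|\ddot z| .$$

LEMMA 1 *Let $z\in\mathcal W$, let $f$ be measurable and locally bounded, and suppose $|f-z|\le b$ on $[t-\tau,t]$. Then $u=S_\tau f$ is smooth, and at time $t$*

$$|u-z|\le(1+\eta)b+2\tau^2A_\tau z, \tag{3}$$

$$|\dot u-\dot z|\le Cb/\tau+2\tau A_\tau z, \tag{4}$$

$$|\ddot u-S_\tau\ddot z|\le Cb/\tau^2, \tag{5}$$

*where $C$ depends only on $k$.*

*Proof:* Write $u=S_\tau z+S_\tau(f-z)$. The $i$th derivative of the second term is at most $b\tau^{-i}\int|k^{(i)}|$. For $0\le s\le1$,

$$|z(t-\tau s)-z(t)+\tau s\dot z(t)|\le\tau^2A_\tau z(t),\qquad |\dot z(t-\tau s)-\dot z(t)|\le\tau A_\tau z(t).$$

The moment conditions on $k$ now give (3) and (4). Since $S_\tau$ commutes with differentiation, (5) follows. ∎

## III. Main Results

We first design a law for a fixed flexibility, and then construct a leader maneuver which shows that its order cannot be improved. The last subsection treats logarithmic flexibility.

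### A. Design of the Backlash Cascade

Let $n\ge1$ be an integer, let $\lambda>n$, and put $m=\lceil n/2\rceil$. Set $R_{-1}=0$ and

$$R_j=(1+\eta)(R_{j-1}+1)+1+\eta,\qquad 0\le j<m, \tag{6}$$

with one exception: if $n$ is odd, take $R_0=1+2\eta$. We call the case of $n$ odd and $j=0$ the *exceptional stage*. For either parity, $R_{m-1}\to n$ as $\eta\to0$. Fix $\eta$ so small that

$$(1+\eta)R_{m-1}+2\eta^2\le\lambda. \tag{7}$$

Given a tuning parameter $Q\ge1$, let $\tau_j=\eta Q^{m-j}$ for $0\le j\le m$. The proposed law alternates filters of decreasing time scale with backlash elements:

$$w_0=y,\qquad u_j=S_{\tau_j}w_j,\qquad w_{j+1}=u_j+\xi_j,\qquad x=u_m. \tag{8}$$

The offset $\xi_j$ is piecewise constant and vanishes for $t<0$. On each *cell* $[i\tau_j,(i+1)\tau_j)$, $i\ge0$, it obeys two rules.

1. At the start of the cell, $\xi_j$ is reset to $0$ if $|u_j-y|<R_j$, and to the current value of $y-u_j$ otherwise.
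2. Whenever $|w_{j+1}-y|$ reaches $R_j$ inside the cell, $\xi_j$ jumps by a vector of length $\eta$ in the direction of $y-w_{j+1}$.

Between two jumps, the locally Lipschitz function $u_j-y$ must move by at least $\eta$. Each cell therefore has finitely many jumps, and $|w_{j+1}-y|\le R_j$ at all times. The law uses no preview.

THEOREM 1 *There are constants $B\ge1$ and $C$, depending only on $\lambda$ and $n$, such that for every $Q\ge1$ and every maneuver, the law* (8) *satisfies $|x-y|\le\lambda$, $|\ddot x|\le B$, and*

$$J(x)\le CQ^3\left(J^*(y)+Q^{-L_n}\right). \tag{9}$$

*Proof:* Apply Lemma 1 with $z=y$, $f=w_m$, $b=R_{m-1}$, and $\tau=\eta$. Then (3) and (7) give $|x-y|\le\lambda$, and (5) gives $|\ddot x|\le2+CR_{m-1}/\eta^2=:B$.

Now fix a plan $z$, a stage $j<m$, and a cell $I$ of that stage. Let $I^+$ be the union of $I$ and the preceding interval of length $\tau_j$, and put

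$$e_I=\tau_j^3\int_{I^+}|\ddot z|^2 .$$

By the Cauchy–Schwarz inequality, $\tau_j^2A_{\tau_j}z\le\sqrt{e_I}$ on $I$. Also, $|w_j-z|\le R_{j-1}+1$ everywhere.

To count the jumps in $I$, consider $\Phi=|w_{j+1}-z|^2\le(R_j+1)^2$. Just before a jump with unit direction $\mathbf n$,

$$\mathbf n\cdot(z-w_{j+1})\ge R_j-1\ge2\eta.$$

The jump therefore lowers $\Phi$ by at least $4\eta^2-\eta^2=3\eta^2$. Between jumps, (4) gives

$$|\dot\Phi|\le2(R_j+1)|\dot u_j-\dot z|\le C(1+\sqrt{e_I})/\tau_j .$$

Hence $\xi_j$ has at most $C(1+e_I)$ discontinuities in the closure of $I$.

Call $I$ *active* if $|u_j-y|\ge R_j$ somewhere in $I$. On an inactive cell $\xi_j\equiv0$, so every discontinuity lies in the closure of an active cell. Outside the exceptional stage, (3) and (6) give

$$|u_j-y|\le R_j-\eta+2\sqrt{e_I}\quad\text{on }I.$$

An active cell then has $e_I\ge\eta^2/4$, and its count improves to $Ce_I$. Let $N_j(t)$ be the number of discontinuities of $\xi_j$ in $[0,t]$. Summing over cells, we obtain

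$$\limsup_{t\to\infty}\frac{N_j(t)}t\le C\tau_j^3\left(J(z)+\iota_j\tau_0^{-4}\right), \tag{10}$$

where $\iota_j=1$ in the exceptional stage and $\iota_j=0$ otherwise.

If $\xi_j$ is constant on $[s-\tau_{j+1},s]$, then $\ddot u_{j+1}(s)=S_{\tau_{j+1}}\ddot u_j(s)$. The remaining times $s\in[0,t]$ have measure at most $\tau_{j+1}N_j(t)$. At those times, (5) gives

$$|\ddot u_{j+1}|\le|S_{\tau_{j+1}}\ddot z|+C\tau_{j+1}^{-2}.$$

On functions that vanish for negative times, each filter has norm at most $2$ in $L^2(0,t)$. Since $\tau_j/\tau_{j+1}=Q$, (10) yields

$$J(u_{j+1})\le CJ(u_j)+CQ^3\left(J(z)+\iota_j\tau_0^{-4}\right).$$

By (5), the recursion starts from $J(u_0)\le C(J(z)+\tau_0^{-4})$, where $\tau_0^{-4}=\eta^{-4}Q^{-4m}$. After $m$ steps,

$$J(x)\le CQ^3J(z)+C\begin{cases}Q^{3-4m},&n\text{ odd},\\ Q^{-4m},&n\text{ even}.\end{cases}$$

We have $L_n=4m$ for odd $n$ and $L_n=4m+3$ for even $n$. Taking the infimum over plans gives (9). ∎

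*Remark* 3 Outside the exceptional stage, an active cell certifies that every plan has recently spent energy of order $\tau_j^{-3}$. The follower answers at the next faster time scale, which costs $Q^3$ times as much. During that answer the leader can cross the planner's whole ball, which is why each further stage takes two more units of flexibility.

### B. Design of the Worst-Case Leader Maneuver

The maneuvers in this subsection move along one fixed direction, which may be taken perpendicular to the initial flight path. We write $x,y,z$ for the components along it. Discarding the follower's other components can only lower its effort.

A *cubic move* of size $b$ and duration $\tau$ has the profile $b(3s^2-2s^3)$, where $s=t/\tau\in[0,1]$. It is monotone, and it starts and ends at rest. Its peak speed is $3|b|/(2\tau)$, its peak acceleration is $6|b|/\tau^2$, and its *energy* (the integral of squared acceleration) is $12b^2/\tau^3$.

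Fix $t_s\ge4$ and put $\delta=(2+t_s)H\ge h+t_s$. A *sidestep ordered at time $t$* is a cubic move of $y$, of size at most $2$ in absolute value, executed on $[t+h,t+h+t_s]$. It is complete by time $t+\delta$. Orders that are at least $\delta$ apart define a maneuver with $|\dot y|\le3/t_s$.

For a fixed law, $x$ on $(-\infty,t]$ is determined by the orders issued before $t$. The decision at time $t$ may therefore depend on that part of $x$, and this defines a single maneuver recursively.

Take an integer $m\ge1$ and parameters $K\ge1$, $\beta>0$, and $Q\ge2K$. In this subsection,

$$\tau_j=2\delta Q^{m-j},\qquad 0\le j\le m.$$

*Definition* 4 Suppose that no order was issued in $(t_1-\tau_0,t_1)$. Put $t_{j+1}=t_j+\tau_j$, $W_1=[t_1-K\tau_1,t_2]$, and $W_j=[t_j,t_{j+1}]$ for $2\le j\le m$. An *attack* in direction $\varsigma\in\{-1,1\}$ orders sidesteps of size $2\varsigma$ at $t_1,t_2,\dots,t_m$. It *stops at level $j$*, with no order from $t_{j+1}$ on, for the first $j$ such that

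$$\int_{W_j}\ddot x^2\ge\beta^2\tau_j^{-3}. \tag{11}$$

LEMMA 2 *Suppose the law has flexibility $\lambda$, the initial lag satisfies $\varsigma(y-x)(t_1)\ge\ell$, and*

$$\ell+2m-\lambda>4\lambda/K+2\beta\left(\sqrt K+m\right). \tag{12}$$

*Then the attack stops at some level $j\le m$.*

*Proof:* Assume that (11) fails for all $j\le m$. Since $K\tau_1\le\tau_0/2\le\tau_0-\delta$, the station is at rest on $[t_1-K\tau_1,t_1]$. Thus $x$ varies by at most $2\lambda$ there, and $|\dot x|\le2\lambda/(K\tau_1)$ at some point of that interval. The Cauchy–Schwarz inequality gives

$$|\dot x(t_1)|\le\frac{2\lambda/K+\beta\sqrt K}{\tau_1},\qquad \int_{t_j}^{t_{j+1}}|\ddot x|\le\frac\beta{\tau_j}.$$

As $Q\ge2$, we have $t_{m+1}-t_j\le2\tau_j$. Taylor's formula then yields

$$|x(t_{m+1})-x(t_1)|\le2\tau_1|\dot x(t_1)|+\sum_{j=1}^m2\tau_j\frac\beta{\tau_j}\le\frac{4\lambda}K+2\beta\left(\sqrt K+m\right).$$

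By time $t_{m+1}$ the station has moved by $2m\varsigma$. By (12), the lag then exceeds $\lambda$, which is a contradiction. ∎

We also need a bound on second differences. Writing the left side as an integral of $\ddot x$ against a triangular kernel gives

$$|x(s-\tau)-2x(s)+x(s+\tau)|^2\le\tau^3\int_{s-\tau}^{s+\tau}\ddot x^2 . \tag{13}$$

THEOREM 2 *Let $\lambda\ge1$ and $n=\lfloor\lambda\rfloor$, and let $\Lambda$ be as in* (2).

*(i) There is $c>0$, depending only on $\lambda$, such that $\Pi(\lambda,h,\varepsilon)\ge c\Lambda^{3/L_n}$ whenever $\Lambda\ge1/c$. This remains true, with $c$ depending also on $v$, if maneuvers are restricted to $|\dot y|\le v$ for some $v>0$.*

*(ii) There is an absolute constant $c>0$ such that $\Pi(\lambda,h,\varepsilon)\le P$ implies*

$$\lambda\ge c\,\frac{\log\Lambda}{\log(2+P)}.$$

*Proof:* Take $t_s=4$, or $t_s=\max\{4,3/v\}$ under the speed restriction. Fix a law. The maneuver is an infinite sequence of rounds of one of the two types below. Each round begins at a time $t_0$ with the station at rest at a point $y_0$ and no order pending. Each round is assigned a *budget* $\omega$.

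*Rounds of type I.* Assume (12) with $\ell=0$, and set $T=\tau_0$ and $L=4m$. The leader waits until $t_1=t_0+\tau_0$ and attacks in a direction with $\varsigma(y-x)(t_1)\ge0$. If the attack stops at level $j$, put $\omega=\tau_{j-1}^{-3}$. By (11), the follower has spent energy at least $\beta^2Q^3\omega$.

*Rounds of type II.* Assume (12) with some $\ell<1$, and set $N=\lceil Q^{3/4}\rceil$, $T=N\tau_0$, and $L=4m+3$. At $t_0$ the leader orders a sidestep of size $+1$. At the times $s_i=t_0+i\tau_0$, $1\le i\le3N$, it proceeds as follows, with $\varsigma_i=(-1)^{i-1}$.

- If $\varsigma_i(y-x)(s_i)\ge\ell$, it attacks in direction $\varsigma_i$ and ignores the later times $s_i$. The budget is then set as in type I.
- Otherwise, if $i<3N$, it orders a sidestep of size $-2\varsigma_i$.

Until an attack occurs, $y(s_i)=y_0+\varsigma_i$. If no attack occurs, put $\omega=T^{-3}$. In that case $\varsigma_i(x(s_i)-y_0)>1-\ell$ for all $i$. Applying (13) to $N$ disjoint triples of consecutive times shows that the follower has spent at least

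$$16(1-\ell)^2N\tau_0^{-3}=16(1-\ell)^2N^4\omega\ge16(1-\ell)^2Q^3\omega .$$

*Length of a round.* In all cases $\omega\ge T^{-3}$. The round ends with an idle period of length $\omega T^4\ge T$. The earlier part lasts at most $3T+2\tau_1\le4T$. The length of the round therefore lies between $\omega T^4$ and $5\omega T^4$.

*The plan.* Start the round with $z=y_0$. If an attack stops at level $j$, then for each $i\le j$ the station is at rest on $[t_i-\tau_{i-1}/2,t_i]$. On this interval, let $z$ make a cubic move to $y(t_i)+\varsigma$. The next sidestep then carries $y$ from $z-\varsigma$ to $z+\varsigma$. During the idle period, let $z$ return to $y$ by a cubic move that takes the whole period. At all other times $z$ is at rest.

This $z$ satisfies $|z-y|\le1$. Its moves have size at most $2$ and duration at least $\delta\ge4$, so $|\ddot z|\le1$. Its energy in the round is at most

$$384\sum_{i\le j}\tau_{i-1}^{-3}+12T^{-3}\le500\,\omega,$$

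where the sum is empty if there was no attack.

*The two efforts.* The budgets take finitely many values, so the rounds have bounded length. Summing over rounds gives

$$J^*(y)\le500\,T^{-4},\qquad J(x)\ge\tfrac15\min\{\beta^2,16(1-\ell)^2\}\,Q^3T^{-4}.$$

Choose $Q$ by

$$Q^{L}=\frac{32}{\delta^4\varepsilon}=\frac{32\Lambda}{(2+t_s)^4}. \tag{14}$$

For both types, $16\delta^4Q^L\le T^4\le256\delta^4Q^L$, that is, $512\le\varepsilon T^4\le8192$. Hence $J^*(y)\le\varepsilon$. Provided that (12) holds and $Q\ge2K$, we conclude that

$$\Pi\ge c\min\{\beta^2,(1-\ell)^2\}\,Q^3 \tag{15}$$

with an absolute constant $c$.

For (i), if $n=2m-1$, use type I. If $n=2m$, use type II with $\ell\in(\lambda-n,1)$. In both cases $L=L_n$ and $\ell+2m-\lambda>0$. So (12) holds for a large $K$ and a small $\beta$ that depend only on $\lambda$. Then (14) and (15) give the claim.

For (ii), use type I with $m=\lceil\lambda\rceil$, $K=8$, and $\beta=1/16$. Condition (12) holds because

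$$2m-\tfrac32\lambda\ge\tfrac m2>\tfrac18\left(\sqrt8+m\right).$$

Either the number $Q$ in (14) is less than $16$, or (15) gives $Q^3\le CP$. In both cases $\log Q\le C\log(2+P)$. By (14), $\log\Lambda\le Cm\log(2+P)$, and $m\le2\lambda$. ∎

Taking $Q=\varepsilon^{-1/L_n}$ in Theorem 1 and combining it with Theorem 2(i) determines the price of anticipation.

COROLLARY 1 *Let $\lambda>1$ be a non-integer, let $n=\lfloor\lambda\rfloor$, and fix $h\ge0$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-3/L_n}\le\Pi(\lambda,h,\varepsilon)\le C\,\varepsilon^{-3/L_n}.$$

TABLE I: Order of the follower's least worst-case effort when the planned effort is at most $\varepsilon$.

| Flexibility $\lambda$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|
| Effort $\varepsilon\Pi$ | $\varepsilon^{1/4}$ | $\varepsilon^{4/7}$ | $\varepsilon^{5/8}$ | $\varepsilon^{8/11}$ | $\varepsilon^{3/4}$ | $\varepsilon^{4/5}$ |

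*Remark* 4 Theorem 2 includes integer $\lambda$. Hence no law with finite flexibility and finite preview satisfies $J(x)\le PJ^*(y)$ for all maneuvers, whatever the constant $P$. At an integer $\lambda\ge2$, the two theorems place the order between those of the adjacent intervals. The exact order at integers is not determined here.

*Remark* 5 A linear law attains none of the orders in Table I. Let the station swing between $\pm2\lambda$ by cubic moves of duration $\sqrt{24\lambda}$. The follower must reach $\pm\lambda$ alternately, so (13) gives $J(x)\ge c$. If this maneuver is divided by $2\lambda$, then $z=0$ is a plan, yet a linear law still pays $c/(4\lambda^2)$.

### C. Design of the Multiscale Dead-Zone Law

Theorem 2(ii) leaves room for a bounded price when $\lambda$ is of order $\log\Lambda$. The constants of the cascade grow with its number of stages, so a second design is needed.

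Take $\eta=1$ and an integer $m\ge0$. Put $\tau_j=2^{m-j}H$ for $0\le j\le m$, $T=\tau_0$, and $S_j=S_{\tau_j}$. Let $\operatorname{sat}$ be the projection onto the ball of radius $5$, and let $\operatorname{dz}(w)=w-\operatorname{sat}(w)$ be the corresponding dead zone. The proposed trajectory is

$$u=S_0^2y+\sum_{j=1}^m(S_j+S_{j-1})\operatorname{dz}(d_j),\qquad d_j=(S_j-S_{j-1})y. \tag{16}$$

This is a causal form of soft thresholding [14]. We compare it with a plan through the backward maximal function $Mz(t)=\sup_{\tau>0}A_\tau z(t)$. The Hardy–Littlewood theorem [15] gives $\|Mz\|_{L^p(0,t)}\le C_p\|\ddot z\|_{L^p(0,t)}$ for $1<p\le\infty$.

THEOREM 3 *For every maneuver, the trajectory* (16) *satisfies $|u-S_m^2y|\le20m$. If $H=1$, then $|u-y|\le20m+6$. For every plan $z$ and every time $t$,*

$$|\ddot u(t)|\le C\left(Mz(t)+T^{-2}\right) \tag{17}$$

*with an absolute constant $C$. Consequently, for $1<p\le\infty$,*

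$$\|\ddot u\|_{L^p(0,t)}\le C_p\left(\|\ddot z\|_{L^p(0,t)}+T^{-2}t^{1/p}\right). \tag{18}$$

*Proof:* The filters commute, so $(S_j+S_{j-1})d_j=(S_j^2-S_{j-1}^2)y$. For each $0\le i\le m$, telescoping gives

$$u=S_i^2y-\sum_{1\le j\le i}(S_j+S_{j-1})\operatorname{sat}(d_j)+\sum_{i<j\le m}(S_j+S_{j-1})\operatorname{dz}(d_j). \tag{19}$$

Taking $i=m$ gives $|u-S_m^2y|\le20m$. If $H=1$, then (3) with $f=z=y$ gives $|S_my-y|\le2$, and hence $|S_m^2y-y|\le6$.

Fix $t$ with $M=Mz(t)<\infty$. For $s\in[t-\tau_{j-1},t]$, the filter windows that define $d_j(s)$ lie in $[t-4\tau_j,t]$. On that interval $\int|\ddot z|\le4\tau_jM$. Applying (3) to both filters with $f=y$ and $b=1$, we obtain

$$|d_j(s)|\le4+2(\tau_j+\tau_{j-1})\,4\tau_jM=4+24\tau_j^2M.$$

Let $i$ be the largest index in $\{1,\dots,m\}$ with $24\tau_i^2M>1$, or $i=0$ if there is none. In either case $\tau_i^{-2}\le24M+T^{-2}$.

We now differentiate (19) twice at $t$. For $j>i$, the function $\operatorname{dz}(d_j)$ vanishes on $[t-\tau_{j-1},t]$, so the last sum contributes nothing. By (5) with $z=0$, the middle sum contributes at most $C\sum_{j\le i}\tau_j^{-2}\le C\tau_i^{-2}$. For the first term, $|y-z|\le1$ gives

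$$\left|\tfrac{d^2}{dt^2}S_i^2y-S_i^2\ddot z\right|\le C\tau_i^{-2}. \tag{20}$$

Finally, $|S_i^2\ddot z(t)|\le CM$, because $k*k$ is bounded and supported in $(0,2)$. These bounds prove (17), and the maximal theorem gives (18). ∎

*Remark* 6 Estimate (17) holds for all plans at once. The same trajectory therefore competes with the plan of least energy and with the plan of least peak acceleration. Taking $z=y$ shows that its peak acceleration is bounded by an absolute constant.

When $H>1$, the trajectory (16) does not respond to motion faster than the time scale $H$. The follower can use its preview to supply the missing correction.

THEOREM 4 *There is an absolute constant $C$ such that $\Pi(\lambda,h,\varepsilon)\le C$ whenever*

$$\lambda\ge26+5\log_2\max\{1,\Lambda\}.$$

*Proof:* Take $m=\lceil\frac14\log_2\max\{1,\Lambda\}\rceil$. Then $20m+6\le\lambda$ and $T^{-4}\le\varepsilon$. By (18), $J(u)\le C(J^*(y)+\varepsilon)$. If $h\le2$, the law $x=u$ proves the claim.

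Let $h=2H>2$. On $I_i=[iH,(i+2)H]$, $i\in\mathbb Z$, let $v_i$ minimize

$$\|v\|_i^2=\int_{I_i}\left(|\ddot v|^2+H^{-4}|v|^2\right)\quad\text{subject to}\quad|u+v-y|\le20m+6\ \text{ on }I_i.$$

The feasible set is closed and convex and contains $y-u$, so the minimizer exists and is unique. Choose a smooth partition of unity $\varphi_i\ge0$, with $\varphi_i$ supported in $I_i$ and with $l$th derivative bounded by $CH^{-l}$ for $l\le2$. Set

$$x=u+\sum_i\varphi_iv_i .$$

By convexity, $|x-y|\le20m+6$. The correction $v_i$ depends on $y$ up to time $iH+h$ and is first used at time $iH$. It vanishes for $i\le0$. Thus $x$ defines a law with preview $h$.

Fix a plan $z$, and let $E_i=\int_{(i-2)H}^{(i+2)H}|\ddot z|^2$ and $w=z-S_m^2y$. Two applications of (3) give

$$|w|\le4+6\sqrt{H^3E_i}\quad\text{on }I_i.$$

If $H^3E_i\le1/36$, then $|u-y|\le20m+|w|+1\le20m+6$ on $I_i$, so $v_i=0$. Otherwise, compare $v_i$ with $w$, which is feasible because $|u+w-y|\le20m+1$. The bound on $|w|$ and (20) give

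$$\|v_i\|_i^2\le\|w\|_i^2\le C(E_i+H^{-3})\le CE_i .$$

By the interpolation inequality $H^{-2}\int_{I_i}|\dot v|^2\le C\|v\|_i^2$, the energy of $\varphi_iv_i$ is at most $CE_i$ in both cases. The intervals have bounded overlap, so $J(x)\le C(J(u)+J(z))$. Taking the infimum over plans gives $J(x)\le C(J^*(y)+\varepsilon)$. ∎

*Remark* 7 By Theorems 2(ii) and 4, for large $\Lambda$, the flexibility needed for a bounded price has the exact order $\log\Lambda=\log(1/\varepsilon)-4\log H$. With a fixed preview it is of order $\log(1/\varepsilon)$. With a fixed flexibility $\lambda\ge26$, the preview needed is of order $\varepsilon^{-1/4}$. In this sense a logarithmic amount of flexibility replaces a polynomial amount of communicated intent.

## IV. Fixed-Range Formation on the Hemisphere

In [1], the throttle holds the range at $r_d$, and the flexibility lies in the bearing. Let $\sigma_f$ and $\sigma_l$ be the angles between the LOS from follower to leader and the velocities of the follower and the leader, respectively.

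We consider leaders with shallow course changes. The leader flies along a curve $X\mapsto(X,y(X))$, with any speed profile bounded away from zero. Here $y:\mathbb R\to\mathbb R^2$ vanishes for $X\le r_d$ and satisfies $|y'|\le s$ and $|y''|\le\kappa$. The horizontal and vertical components of $y$ are otherwise arbitrary.

*Definition* 5 Fix $B\ge1$. A follower *holds the bearing bound* $\bar\sigma$ if it flies forward along a curve $(X,x(X))$, with $x=0$ for $X\le0$, $|x'|\le2s$, and $|x''|\le B\kappa$, and if at all times its range is $r_d$, $\sigma_f\le\bar\sigma$, and $\sigma_l<\pi/2$. Its *steering effort* is $J(x)$, with $X$ in place of time.

The steering effort equals the mean-square curvature of the path up to a factor $1+O(s^2)$. Throttle activity is not charged.

Let the planner hold the bound $\sigma_0$. Consider guidance laws that hold the bound $\sigma_1$ for all the above leaders, using only the leader's past motion. Let $F(\varepsilon)$ be the least worst-case steering effort of such a law over the leaders whose planned steering effort is at most $\varepsilon$.

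THEOREM 5 *Let $0<\sigma_0<\sigma_1<\pi/2$, suppose that $\lambda=\sin\sigma_1/\sin\sigma_0$ is not an integer, and put $n=\lfloor\lambda\rfloor$. There is $B\ge1$ with the following property. For every sufficiently small $s>0$, and then every sufficiently small $\kappa r_d>0$, there are $c,C>0$ such that*

$$c\,\varepsilon^{1-3/L_n}\le F(\varepsilon)\le C\,\varepsilon^{1-3/L_n}$$

*for all sufficiently small $\varepsilon$.*

*Proof:* Scale lengths so that $r_d=1$. Fix $n<\lambda_1<\lambda<\lambda_2<n+1$, and let $B$ be the constant of Theorem 1 for $\lambda_1$. Put $\zeta=2s^2+B\kappa/2$. We first relate the bearing bound to a bound on $|x-y|$.

Let the vehicles be at unit range, at abscissae $X_f$ and $X_l$, and put $\Delta=X_l-X_f$. The LOS vector is

$$\Delta\,(1,x'(X_f))+(0,D),\qquad D=y(X_l)-x(X_f)-\Delta\,x'(X_f).$$

Its component normal to the follower's velocity has length $\sin\sigma_f$. Therefore

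$$|D|/\sqrt{1+4s^2}\le\sin\sigma_f\le|D|.$$

Since $|\Delta|\le1$, Taylor's formula gives $|D-(y-x)(X_l)|\le B\kappa/2$. Hence

$$\Big|\,|y-x|(X_l)-\sin\sigma_f\Big|\le\zeta. \tag{21}$$

A follower that holds $\bar\sigma$ thus satisfies $|x-y|\le\sin\bar\sigma+\zeta$ everywhere.

Conversely, let $\bar\sigma\le\sigma_1$, and let $x\in\mathcal W$ satisfy $|x-y|\le\sin\bar\sigma-\zeta$ and $|x''|\le B\kappa$. We claim that this path can be flown so as to hold $\bar\sigma$. For small $\kappa$, (1) gives $|x'|\le2s$. For fixed $X_l$, the squared range

$$G=\Delta^2+|y(X_l)-x(X_f)|^2$$

is less than $1$ at $\Delta=0$ and at least $1$ at $\Delta=1$. At any root of $G=1$ with $\Delta\in[0,1]$, we have $|y(X_l)-x(X_f)|\le\sin\sigma_1+2s$. For small $s$ this forces $\Delta>2s$.

The LOS then has positive inner products with $(1,x'(X_f))$ and $(1,y'(X_l))$. These products equal $-\frac12\partial G/\partial X_f$ and $\frac12\partial G/\partial X_l$. The root is therefore unique and defines an increasing $C^1$ function $X_f(X_l)<X_l$. With this timing the range is $1$ and both bearing angles are acute. By (21), $\sigma_f\le\bar\sigma$, which proves the claim.

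For the upper bound, apply Theorem 1 with $d=2$, with $X$ as time, and with $a=\kappa$ and $\rho=\sin\sigma_0+\zeta$. Every path that holds $\sigma_0$ is a plan. For small $\zeta$, we have $\lambda_1\rho\le\sin\sigma_1-\zeta$, so the output of the cascade can be flown so as to hold $\sigma_1$. This needs $y$ only up to $X_l$, so the guidance law is causal. Choosing $Q$ of order $\varepsilon^{-1/L_n}$ gives the bound.

For the lower bound, let the leader fly at a fixed constant speed, and take $a=\kappa$ and $\rho=\sin\sigma_0-\zeta$. Since $X_l\le X_f+1$, any guidance law defines a map $y\mapsto x$ with preview $1$ in the variable $X$. For small $\zeta$, it satisfies $|x-y|\le\sin\sigma_1+\zeta\le\lambda_2\rho$. Apply Theorem 2(i) with flexibility $\lambda_2$ and the speed restriction that corresponds to $|y'|\le s$. The plan constructed in its proof has $|z-y|\le\rho$ and $|z''|\le\kappa$. By the claim, it can be flown so as to hold $\sigma_0$, which gives the lower bound. ∎

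## V. Conclusions

This paper measured how well a follower in a flexible formation can anticipate a leader whose maneuver it does not know. For a ball-shaped formation set, the least worst-case effort is a power of the planned effort, and the exponent jumps at each integer value of the flexibility. No fixed flexibility gives a constant-factor guarantee, while a logarithmic one does. The same exponents hold for the steering effort of a fixed-range formation on the hemisphere, when the leader's course changes are shallow and gentle.

The lower bounds apply to any aircraft model. The upper bounds assume a point-mass follower with exact measurements, allow it more peak acceleration than the leader, and involve constants that have not been optimized. The exact order at integer flexibility, the fixed-range case with unrestricted course changes, and the realization of the proposed laws by a 6-DOF IGC design remain open.

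## References

[1] P. K. Ranjan, A. Sinha, and Y. Cao, "Three-dimensional integrated guidance and control for leader-follower flexible formation of fixed wing UAVs," arXiv preprint, Oct. 2025.

[2] L. Consolini, F. Morbidi, D. Prattichizzo, and M. Tosques, "On the control of a leader-follower formation of nonholonomic mobile robots," in *Proc. 45th IEEE Conf. Decision and Control*, 2006, pp. 5992–5997.

[3] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, 1985.

[4] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, 1993.

[5] S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, "Competitively chasing convex bodies," arXiv:1811.00887.

[6] M. Sellke, "Chasing convex bodies optimally," arXiv:1905.11968.

[7] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

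[8] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," arXiv:2304.01889.

[9] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, "Online optimization with memory and competitive control," arXiv:2002.05318.

[10] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[11] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651.

[12] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[13] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, 1962.

[14] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970, ch. I.
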